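# Exponential Speedup of the Modified Subgradient Method of Camerini et al., with 1/2 < γ < 1, on a Family of Traveling Salesman Duals

Claude

*Autonomous unpublished manuscript*

In this article we prove that the modified subgradient method can be exponentially faster than the standard one on the problem for which it was designed. We construct metric traveling salesman instances with $n$ cities. Given the optimal dual value and started from zero multipliers, the modified method with unit relaxation and any fixed deflection parameter $1/2<\gamma<1$ comes within less than one unit of the Held–Karp bound in $O(n^{3/4})$ iterations. The standard method needs $2^{\Omega(n^{1/6})}$ iterations on these instances. So do the modified method with $\gamma\le 1/2$ and projection methods that use up to a constant times $n^{1/6}/\log n$ stored subgradients per step. Constant values $\gamma\ge1$ are not covered.

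## 1. INTRODUCTION

Suppose that a convex function is to be minimized and that its minimum value is given. Poljak's method [12] moves against a subgradient until the linearization reaches that value. A classical application of such steps is the ascent of Held and Karp [8] on the Lagrangian dual of the traveling salesman problem. The ascent gives good bounds in practice, but its rate is poorly understood (see Koh et al. [10]).

Camerini, Fratta, and Maffioli [2] add a multiple of the previous direction to the subgradient whenever the two form an obtuse angle. A parameter $\gamma\in[0,2]$ controls the size of this deflection. They observed a clear gain on traveling salesman duals.

Kim and Ahn [9] sought to explain that gain. They showed that one modified step has a better guaranteed decrease of the distance to an optimal solution than one standard step. Brännlund [1] characterized the modification as an optimal one-step choice, and d'Antonio and Frangioni [3] developed a general convergence theory for deflected methods. These results do not separate the two methods over a whole run. Indeed, the standard method already has the optimal worst-case order on Lipschitz convex functions in high dimension [11].

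Gains are known on special functions. On quadratics, a closely related iteration is a conjugate gradient method [7]. With arbitrary real coefficients, two almost opposite linear pieces in the plane make the gain as large as one wishes. Such examples do not transfer to the traveling salesman dual. Its subgradients are short integer vectors, so a few of them cannot form an exponentially narrow ravine. We know of no earlier superpolynomial gain on this dual.

In this article we obtain such a gain. Section 3 considers a ravine of arbitrary codimension with an almost flat floor, together with a strong alternating component. For $1/2<\gamma<1$, the alternating component keeps the rest of the search direction at a nearly constant length. As a result, the tiny part of the direction that points along the floor grows geometrically. Section 4 realizes this situation in traveling salesman instances and proves the complementary lower bounds. It also treats the average direction strategy of Sherali and Ulular [14], under a tie-breaking rule.

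Our lower bounds rest on ill-conditioning, as does Goffin's [6] for the relaxation method. Pritchard [13] showed that exponentially small quantities occur in the Held–Karp relaxation. The main new point here is the upper bound: one stored direction overcomes this ill-conditioning.

## 2. PRELIMINARIES

Let $f$ be convex with $\min f=0$. We write inner products by juxtaposition, put $f_k=f(z^k)$, and let $g^k$ be a subgradient at $z^k$. The modified method is

$$z^{k+1}=z^k-\lambda_k\frac{f_k}{|s^k|^2}s^k,\qquad s^k=g^k+\beta_ks^{k-1},\qquad s^0=0, \tag{1}$$

$$\beta_k=\begin{cases}-\gamma_k(s^{k-1}g^k)/|s^{k-1}|^2,&\text{if } s^{k-1}g^k<0,\\ 0,&\text{otherwise,}\end{cases} \tag{2}$$

with $0<\lambda_k\le1$ and $0\le\gamma_k\le2$. The standard method has $\beta_k=0$ and $0<\lambda_k\le2$. Neither method increases the distance to any optimal solution [2,12]. Rule (2) gives

$$|s^k|\ge|1-\gamma_k|\,|g^k|,\qquad \beta_k|s^{k-1}|\le\gamma_k|g^k|. \tag{3}$$

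The average direction strategy [14] replaces (2) by $\beta_k=|g^k|/|s^{k-1}|$ for $k\ge2$.

LEMMA 2.1: Let $\lambda_k=1$ and $\beta_k\ge0$ in (1), and let $z^*$ be optimal. Put $E_0=0$ and $E_k=g^k(z^k-z^*)-f_k+\beta_kE_{k-1}$. Then $E_k\ge0$ and

$$|z^{k+1}-z^*|^2=|z^k-z^*|^2-(f_k^2+2f_kE_k)/|s^k|^2.$$

PROOF: The subgradient inequality gives $E_k\ge0$. By induction, $s^k(z^{k+1}-z^*)=s^k(z^k-z^*)-f_k=E_k$. Now expand $|(z^{k+1}-z^*)+f_ks^k/|s^k|^2|^2$. ■

Dropping $E_k$ gives Corollary 3.1 of Kim and Ahn in an equivalent form. The speedup below comes from the term $E_k$.

For a traveling salesman instance with a distinguished root city, a 1-tree consists of two edges at the root and a spanning tree on the other cities. The dual function is

$$W(\pi)=\min_T\Big\{\mathrm{cost}(T)+\sum_i\pi_i(\deg_T i-2)\Big\},$$

where $T$ ranges over the 1-trees. Its maximum $W^*$ is the Held–Karp bound. We apply (1) to $f=W^*-W$, with the subgradient $(2-\deg_T i)_i$ given by a minimizing $T$.

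## 3. CONVERGENCE ALONG A FLAT RAVINE

Let $\psi$ be convex, positively homogeneous, and $L$-Lipschitz on a Euclidean space. Let $v$ be a unit vector, and write $x=\xi v+w$ with $wv=0$. We assume that

$$\psi(v)=0,\qquad \psi(-v)=\nu>0,\qquad \psi(\xi v+w)\ge\sigma|w|, \tag{4}$$

where $0<\sigma\le L$. Thus $\nu$ is the slope along the ravine, and $\sigma$ bounds the slope of its walls. We minimize

$$f(x,y)=\psi(x)+M|y|\quad\text{from}\quad z^1=(-Rv,\ \delta/M),\qquad \delta=\nu R>0, \tag{5}$$

where $y$ is a scalar.

THEOREM 3.1: For each $\gamma\in(1/2,1)$ there is a constant $C$ with the following property. Let $0<\epsilon\le\delta$ and $\Lambda=\log(3+MR/\epsilon)$, and suppose that

$$M\ge CL^3\Lambda/\sigma^2. \tag{6}$$

Then the modified method with $\lambda_k=1$ and $\gamma_k=\gamma$, applied to (5) with any choice of subgradients, reaches $f_k\le\epsilon$ within $CLM\Lambda/\sigma^2$ iterations.

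For a fixed ratio $\epsilon/\delta$, the slope $\nu$ enters only through its logarithm. The proof consists of three lemmas.

Put $\eta=L/M$. In this section $c>0$ and the constants in $O(\cdot)$ depend only on $\gamma$. The constant in (6) is chosen last, so $\eta\Lambda$ is as small as we need. Since $\nu\le L$, we also have $\log(1/\eta)\le\Lambda$.

Write $z^k=(x^k,y^k)$, $\xi_k=vx^k$, $h_k=\psi(x^k)$, and $\ell_k=|z^{k+1}-z^k|$. Let $q^k$ be the $x$-part of $g^k$. Homogeneity gives $q^kx^k=h_k$, and $q^kx\le\psi(x)$ for all $x$. Hence

$$-\nu\le q^kv\le0,\qquad q^1v=-\nu .$$

It also gives $E_k=0$ for $z^*=0$, so that

$$|z^{k+1}|^2=|z^k|^2-\ell_k^2 . \tag{7}$$

In particular, $|z^k|\le2R$ and $f_k=O(MR)$.

LEMMA 3.1: For every $k$, $y^k$ is nonzero and has the sign $e_k=(-1)^{k-1}$. Moreover,

$$s^k=\frac{M}{1+\alpha_k}(u^k,e_k),\qquad u^k=\alpha_ku^{k-1}+(1+\alpha_k)q^k/M, \tag{8}$$

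$$x^{k+1}=x^k-(1+\omega_k)f_ku^k/M,\qquad 1+\omega_k=\frac{1+\alpha_k}{1+r_k^2}, \tag{9}$$

$$f_{k+1}=h_{k+1}+h_k+\omega_kf_k . \tag{10}$$

Here $r_k=|u^k|\le(1-\gamma)^{-1/2}$ and $\alpha_1=0$. For $k\ge2$,

$$\alpha_k=\frac{\gamma}{1-\gamma+r_{k-1}^2}+O(\eta),\qquad r_k=F(r_{k-1})+O(\eta),\qquad F(r)=\frac{\gamma r}{1-\gamma+r^2}. \tag{11}$$

PROOF: We use induction. For $k=1$, (8) holds with $u^1=q^1/M$. For $k\ge2$, write $s^{k-1}=b(u^{k-1},-e_k)$ and $r=r_{k-1}$. Then

$$s^{k-1}g^k=-bM(1+O(\eta))<0 .$$

By (2), the number $\tau=\beta_kb/M$ equals $\gamma/(1+r^2)+O(\eta)$, which is bounded away from 0 and 1. Since

$$s^k=\big(q^k+\tau Mu^{k-1},\ (1-\tau)Me_k\big),$$

we obtain (8) and (11) with $\alpha_k=\tau/(1-\tau)$. The bound on $r_k$ follows from $F\le\gamma/(2\sqrt{1-\gamma})$.

Substituting (8) in (1) gives (9) and

$$e_kMy^{k+1}=M|y^k|-(1+\omega_k)f_k=-(h_k+\omega_kf_k).$$

The change of sign and (10) follow once we know that $h_k+\omega_kf_k>0$. For $k=1$ this holds because $f_1=2h_1$ and $\omega_1\ge-\eta^2$. For $k\ge2$ we have $f_k>0$, and (11) gives

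$$(1+r_k^2)\omega_k=\alpha_k-r_k^2=\frac{\gamma(1-\gamma)(1+r^2)}{(1-\gamma+r^2)^2}+O(\eta)>0 .\qquad ■$$

Let $a_k=-vu^k$, which measures the part of the motion directed along the ravine. From (8) and (9),

$$a_1=\nu/M,\qquad a_k\ge\alpha_ka_{k-1},\qquad \ell_k=O(f_k/M),\qquad h_{k+1}-h_k=O(\eta f_k). \tag{12}$$

We call a run *steady from iteration* $\kappa$ if two conditions hold. First, for some constant $r_*>0$ and all $k\ge\kappa$, we have (8) and (9) with $e_k=\pm1$, and

$$\alpha_k=1+O(\eta),\qquad r_k=r_*+O(\eta),\qquad f_k=(1+r_*^{-2}+O(\eta))h_k . \tag{13}$$

Second,

$$h_\kappa=O(L|z^\kappa|a_\kappa). \tag{14}$$

LEMMA 3.2: Either $f_k\le\epsilon$ for some $k=O(\Lambda)$, or the run is steady from some $\kappa=O(\Lambda)$, with $r_*=\sqrt{2\gamma-1}$.

PROOF: *Step 1: $r_k$ leaves the neighborhood of zero.* Since $\gamma/(1-\gamma)>1$, there is a constant $r_0>0$ such that, for $k\ge2$, $r_{k-1}\le r_0$ implies $\alpha_k\ge\omega_k\ge1+c$. Let $k_1\ge 2$ be the first index with $r_{k_1}>r_0$.

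By (10), $\delta/2\le f_2=O(\delta)$, and $f_{k+1}\ge(1+c)f_k$ for $2\le k\le k_1$. Since $f_k=O(MR)$, the index $k_1$ exists and is $O(\Lambda)$. In this range (12) bounds $h_k$ and $h_{k+1}$ by $\delta+O(\eta f_k)$. Therefore

$$f_{k+1}\le\alpha_kf_k\big(1+O(\eta+\delta/f_k)\big).$$

The terms $\eta+\delta/f_k$ have a bounded sum. With $\Pi=\alpha_2\cdots\alpha_{k_1}$ and $\Phi=\delta\Pi$, it follows that $\sum_{k\le k_1}f_k=O(\Phi)$.

Unrolling (8) gives $r_0<r_{k_1}=O(\eta\Pi)$. Hence

$$\delta=O(\eta\Phi). \tag{15}$$

*Step 2: $r_k$ approaches $r_*$.* We have $F(r_*)=r_*$ and

$$\frac{d\log F}{d\log r}=\frac{1-\gamma-r^2}{1-\gamma+r^2}\in(-1,1).$$

Take a compact interval, symmetric about $r_*$ on the logarithmic scale, that contains $r_0$ and $(1-\gamma)^{-1/2}$. On this interval $F$ is a strict contraction in the variable $\log r$. For small $\eta$, the recursion (11) stays in the interval. Thus, for some constant $\theta<1$ and all $k>k_1$,

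$$|r_k-r_*|+|\alpha_k-1|+|\omega_k-\omega_*|=O(\eta+\theta^{k-k_1}),\qquad \omega_*=\frac{1-\gamma}{\gamma}<1 . \tag{16}$$

*Step 3: the ratio $p_k=f_k/h_k$ settles.* Fix $\bar\omega\in(\omega_*,1)$ and put $\bar p=6/(1-\bar\omega)$. A bounded number of iterations after $k_1$, we have $\omega_k\le\bar\omega$ permanently. These iterations multiply $f_k$ by at most a constant.

From then on, as long as $f_k>\bar ph_k$, (10) and (12) give $f_{k+1}\le\frac12(1+\bar\omega)f_k$. So either $f_k\le\epsilon$ within $O(\Lambda)$ iterations, or this phase ends at an index $k_2=O(\Lambda)$ with $p_{k_2}\le\bar p$. In the second case $\sum_{k\le k_2}f_k=O(\Phi)$, and so $h_{k_2}=O(\eta\Phi)$ by (12) and (15).

For $k\ge k_2$, induction with (10) and (12) gives

$$h_{k+1}=(1+O(\eta))h_k,\qquad p_{k+1}=2+\omega_kp_k+O(\eta)\le\bar p .$$

Since $2/(1-\omega_*)=1+r_*^{-2}$, (16) shows that (13) holds from some $\kappa=k_2+O(\log(1/\eta))$ onward. During the added iterations $f_k=O(\eta\Phi)$. Consequently,

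$$h_\kappa=O(\eta\Phi),\qquad \sum_{k\le\kappa}f_k=O(\Phi).$$

*Step 4: proof of (14).* By (12) and (16), $a_\kappa\ge c\nu\Pi/M$, that is, $\Phi=O(MRa_\kappa)$. Hence

$$h_\kappa=O(LRa_\kappa),\qquad |z^\kappa-z^1|=O(Ra_\kappa).$$

If $a_\kappa$ is below a suitable constant, then $|z^\kappa|\ge R/2$ and (14) follows. Otherwise (14) follows from $h_\kappa\le L|z^\kappa|$. ■

LEMMA 3.3: Consider a run of (1) on (5), with $\lambda_k=1$ and $\beta_k\ge0$, that is steady from iteration $\kappa$. If the constant in (6) is large enough in terms of those in (13) and (14), then $f_k\le\epsilon$ for some $k\le\kappa+O(LM\Lambda/\sigma^2)$.

PROOF: Assume that $f_\kappa>\epsilon$, and put $\rho=|z^\kappa|$. We work in the range $\kappa\le k\le\kappa+\eta^{-2}$ and show first that $h_k/a_k$ stays bounded. Let

$$\zeta_k=-2q^{k+1}u^k/(Mr_*^2)=O(\eta).$$

By (9) and (13), $(1+\omega_k)f_k=(2r_*^{-2}+O(\eta))h_k$. Convexity therefore gives

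$$h_{k+1}\le h_k+q^{k+1}(x^{k+1}-x^k)=h_k\big(1+\zeta_k+O(\eta^2)\big).$$

Taking norms in (8) gives

$$r_{k+1}=\alpha_{k+1}r_k\big(1-\zeta_k+O(\eta^2)\big).$$

The first-order terms cancel in the product. Since $a_{k+1}\ge\alpha_{k+1}a_k$,

$$h_{k+1}r_{k+1}/a_{k+1}\le(1+O(\eta^2))\,h_kr_k/a_k .$$

Together with (13) and (14), this proves $f_k=O(L\rho a_k)$ throughout the range.

Let $\Delta_k=\xi_{k+1}-\xi_k=(1+\omega_k)f_ka_k/M>0$. Let $D_k=|z^k|^2-\xi_k^2$ be the squared distance from the axis of the ravine. By (4), $f_k^2\ge\sigma^2D_k$. With $\mu=c\sigma^2/(LM)$ we obtain

$$\rho\Delta_k\ge cf_k^2/(LM)\ge\mu D_k,\qquad \ell_k^2=O(\eta\rho\Delta_k). \tag{17}$$

By (7),

$$D_{k+1}-D_k=-\ell_k^2-(\xi_k+\xi_{k+1})\Delta_k . \tag{18}$$

The numbers $\xi_k$ increase within $[-\rho,\rho]$. By (17), the $\ell_k^2$ in our range sum to $O(\eta\rho^2)$, so $|z^k|^2\ge\rho^2/2$. Apart from at most one transitional iteration, there are three phases.

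(i) While $\xi_{k+1}\le-\rho/2$, (17) and (18) give $D_{k+1}\ge(1+\mu/2)D_k$. By (13), $M|y^\kappa|=f_\kappa-h_\kappa\ge c\epsilon$, so $D_\kappa\ge(c\epsilon/M)^2$. Since $D_k\le4R^2$, this phase lasts $O(\Lambda/\mu)$ iterations.

(ii) While $|\xi_k|\le\rho/2$, we have $D_k\ge\rho^2/4$ and hence $\Delta_k\ge\mu\rho/4$. This phase lasts $O(1/\mu)$ iterations.

(iii) Once $\xi_k\ge\rho/2$, (17) and (18) give $D_{k+1}\le(1-\mu)D_k$. Now $\psi(\xi_kv)=0$, so $f_k\le2M\sqrt{D_k}$. Thus $f_k\le\epsilon$ after $O(\Lambda/\mu)$ further iterations.

By (6), the total $O(\Lambda/\mu)$ is less than $\eta^{-2}$, so all three phases fit in the range. ■

Lemmas 3.2 and 3.3 prove Theorem 3.1.

In the steady regime $|s^k|^2$ is close to $\gamma M^2/2$. The bound of Kim and Ahn then exceeds the standard decrement only by a factor of about $2/\gamma$. By (17), the actual decrement toward the optimal point $(\rho v,0)$ is $\ell_k^2+2\rho\Delta_k\ge c(M/L)\ell_k^2$.

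Geometrically, the iterates leave the floor, travel on what is nearly a sphere about the origin, and come down on the optimal ray. The motion resembles the constant-speed dynamics of statistical mechanics [4], although we use no result from that theory.

## 4. THE TRAVELING SALESMAN DUAL

THEOREM 4.1: For every sufficiently large $m$ there is a metric instance with $n=2m^6+5m+15$ cities, integer costs of $O(m)$ bits, an integer bound $W^*$, and $f(0)=2m^6$. It has the following properties for methods started at $\pi^1=0$.

(a) Fix $\gamma\in(1/2,1)$ and let $m\ge m_0(\gamma)$. The modified method with $\lambda_k=1$ and $\gamma_k=\gamma$ reaches $f\le2^{-m}$ within $O(n^{3/4})$ iterations, whichever minimum 1-trees are chosen. The implied constant depends only on $\gamma$.

(b) The average direction strategy with $\lambda_k=1$ satisfies the same bound, provided that ties in the ladder defined below are resolved in favor of the edge at $Y_i$.

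(c) Let $\rho_0$ be the distance from 0 to the optimal set. Consider any method that keeps $|\pi^k|\le2^{m/4}\rho_0$ and whose steps $\pi^k-\pi^{k+1}$ are each of one of these two kinds:

- a nonnegative combination of at most $m/(4\log_2n)$ of the subgradients $g^1,\dots,g^k$;
- a nonnegative multiple of the direction $s^k$ of (1) and (2), with all $\gamma_j\le1/2$.

Then $f(\pi^k)\ge cf(0)$ for all $k\le2^{m/3}$, where $c>0$ is an absolute constant.

**The instance.** Put $\delta=m^6$. The cities other than the root are added in *pieces*. A piece is one city, or two cities joined by a *fixed* edge. Each piece after the first comes with a *class* of edges joining it to earlier cities. The edges of a class carry weights with sum 1. These weights serve only in the analysis.

Start with the piece $\{A_0\}$ and add the pieces in the table. Rows 2–4 form stage $j$, which is carried out for $j=0,\dots,m+1$. The last two rows form the *ladder* and are carried out for $i=1,\dots,\delta$, with $X_1=A_{m+2}$.

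| Piece | Edges of its class, with weights |
|---|---|
| $\{P_0,Q_0\}$ | $A_0P_0$ (2/3), $A_0Q_0$ (1/3) |
| $\{B_j,C_j\}$ | $P_jB_j$ (1/3), $A_jC_j$ (2/3) |
| $\{U_j,Q_{j+1}\}$ | $A_jU_j$, $C_jU_j$, $Q_jQ_{j+1}$ (1/3 each) |
| $\{A_{j+1}\}$ | $T_jA_{j+1}$ (1/3), $B_jA_{j+1}$ (2/3) |
| $\{Y_1\}$ | $P_{m+2}Y_1$ (1/3), $Q_{m+2}Y_1$ (2/3), $P_{m+1}Y_1$ (0) |
| $\{X_{i+1}\}$ | $X_iX_{i+1}$, $Y_iX_{i+1}$ (1/2 each) |
| $\{Y_{i+1}\}$ | $X_iY_{i+1}$, $Y_iY_{i+1}$ (1/2 each) |

Here $T_j$ and $P_{j+1}$ are second names for existing cities:

$$(T_j,P_{j+1})=\begin{cases}(Q_j,U_j),&1\le j\le m,\\ (U_j,Q_j),&j=0\text{ or }j=m+1.\end{cases}$$

Finally, join the root to $X_{\delta+1}$ and $Y_{\delta+1}$ by fixed edges.

Give every fixed edge weight 1. Before each stage $j$, the cities $A_j,P_j,Q_j$ fall short of weighted degree 2 by $1,\ 1/3,\ 2/3$, respectively, and all other existing cities have weighted degree 2. The table shows that each stage preserves this property, and that in the end every city has weighted degree 2.

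Number the classes $1,\dots,t$ in order, and put $\Gamma=8\cdot4^m\delta$. Fixed edges cost 0, edges of class $l$ cost $l\Gamma$, and all remaining edges cost $(t+1)\Gamma$. We then make three changes:

- Subtract $\delta$ from the cost of $P_{m+1}Y_1$.
- Add 1 to the costs of $X_iX_{i+1}$ and $X_iY_{i+1}$ for every $i$.
- Add $(t+1)\Gamma$ to every cost. This ensures the triangle inequality and does not affect $f$.

Let $x$ denote a vector of multipliers for all cities except the root and the $X_i,Y_i$. Give each edge the sum of the multipliers at its ends. Define $\psi(x)$ as the sum, over the classes outside the ladder, of the weighted mean of these edge values minus their minimum. The multipliers of $X_1$ and $Y_1$ cancel in this expression.

The function $\psi$ is nonnegative, convex, and positively homogeneous. Each city meets a bounded number of classes, so its Lipschitz constant is $L=O(\sqrt m)$.

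LEMMA 4.1: The subgradients of $\psi$ lie in a subspace on which (4) holds, with an absolute constant $\sigma>0$ and with $c2^{-m}\le\nu\le2^{1-m}$. On this subspace,

$$\psi(\xi v+w)\ge-c\nu\xi . \tag{19}$$

PROOF: Let $N$ be the subspace on which the edges of positive weight within each class have equal values. Using the name of a city for its multiplier, $N$ is given by $P_0=Q_0$, $Q_{m+1}=Q_{m+2}$, and

$$P_j+B_j=A_j+C_j,\qquad A_j=C_j,\qquad A_j+U_j=Q_j+Q_{j+1},\qquad B_j=T_j . \tag{20}$$

In every stage, (20) determines $A_j,B_j,C_j,U_j$ uniquely from $P_j,Q_j,Q_{j+1}$. For $j=0$ and $j=m+1$ it gives $A_j=(P_j+Q_j+Q_{j+1})/3$. For $1\le j\le m$ it gives $A_j=(P_j+Q_j)/2$ and

$$P_{j+1}-Q_{j+1}=-\tfrac12(P_j-Q_j). \tag{21}$$

We can also solve these equations with prescribed residuals. Choose $Q_0=P_1$ freely, put $Q_1=\dots=Q_{m+1}=0$, and proceed stage by stage. Since (21) is a contraction, the $\ell_1$-norm of the solution is at most a constant times the sum of $|Q_0|$ and the absolute residuals.

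Apply this with $Q_0=0$ and the residuals of a given $x$. The difference between $x$ and the solution lies in $N$. Every positive weight is at least $1/3$, so the absolute residuals sum to $O(\psi(x))$. Hence $\psi(x)\ge\sigma\,\mathrm{dist}(x,N)$.

Represent the linear form $P_{m+1}-Q_{m+1}$ on $N$ by the vector $\nu v\in N$, where $|v|=1$ and $\nu\ge0$. By (21), $\nu\le2^{1-m}$. The solution with $Q_0=1$ and zero residuals has bounded norm, which shows that $\nu\ge c2^{-m}$.

For $x\in N$ we have $\psi(x)=\max\{0,-\nu vx\}$. The gradient of any linear piece of $\psi$ projects onto $N$ as $-\nu v$ if that piece selects the edge $P_{m+1}Y_1$, and as 0 otherwise. So all subgradients lie in the span of $N^\perp$ and $v$, and (4) holds there.

Finally, the class of $Y_1$ gives $\psi(x)\ge\frac13Q_{m+1}+\frac23Q_{m+2}-P_{m+1}$. Thus $\psi(\xi v+w)\ge-\nu\xi-2|w|$, and (19) follows from $|w|\le\psi/\sigma$. ■

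Put $R=\delta/\nu$ and $M=\sqrt{2\delta}$. Let $\hat\pi$ be the restriction of $\pi$ to the cities on which $\psi$ depends.

LEMMA 4.2: The bound $W^*$ is an integer, $\rho_0\le2R$, and for $|\pi|\le4^m\delta$,

$$f(\pi)=\psi(\hat\pi-Rv)+\sum_{i=1}^{\delta}|\pi_{X_i}-\pi_{Y_i}+1| . \tag{22}$$

PROOF: Choosing one edge from each class and adding the fixed edges gives a 1-tree. If the choices are random with the given weights, every expected degree is 2. So the expected cost $\bar W$ bounds $W$ everywhere. It is an integer, since the only fractional contributions are $2\delta$ halves.

For $|\pi|\le4^m\delta$, the multipliers cannot change the order of two edges on different cost levels. By Kruskal's algorithm, the minimum 1-trees consist of the fixed edges and one cheapest edge from each class. Hence $\bar W-W(\pi)$ is the sum, over all classes, of the weighted mean of the adjusted costs minus their minimum.

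At $\hat\pi=Rv$, all edges within each class outside the ladder are tied, including $P_{m+1}Y_1$. These classes therefore contribute $\psi(\hat\pi-Rv)$. The two ladder classes with index $i$ together contribute $|\pi_{X_i}-\pi_{Y_i}+1|$.

The total vanishes at $\hat\pi=Rv$, $\pi_{Y_i}=-\pi_{X_i}=1/2$ for $i\le\delta$, with the remaining multipliers zero. This point has norm at most $2R\le4^m\delta$. Hence $W^*=\bar W$. ■

PROOF OF THEOREM 4.1: All methods considered stay in the region where (22) holds. In (a) and (b) this follows from Lemma 2.1.

(a) As long as all ladder differences in (22) are equal and nonzero, the ladder part of the subgradient is $\pm Mb$. Here $b$ is the unit vector with entries $1/M$ at $X_i$ and $-1/M$ at $Y_i$ for $i\le\delta$. Steps along $b$ keep the differences equal.

In the coordinates $x=\hat\pi-Rv$ and $y=b\pi+\delta/M$, the run is therefore a run on (5). By Lemma 3.1, $y$ never vanishes. For $\epsilon=2^{-m}$ we have $\Lambda=O(m)$. Since $M=\sqrt2\,m^3$ and $L^3\Lambda/\sigma^2=O(m^{5/2})$, condition (6) holds for large $m$. Theorem 3.1 gives the bound $O(m^{9/2})=O(n^{3/4})$.

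(b) With the stated tie rule we again have a run on (5), with $g^k=(q^k,e_kM)$ and $e_k=\pm1$. By Lemma 3.3, it suffices to show that the run is steady from some $\kappa=O(\log(1/\eta))$. For $k\ge2$ this strategy satisfies $g^ks^k=|s^k|^2/2$, and hence

$$g^kz^{k+1}=f_k/2 . \tag{23}$$

The first step is as in Lemma 3.1. So $e_2=-1$, $\beta_2=1+O(\eta^2)$, and $f_2=O(\delta)$. The integer vector $q^1+q^2$ is nonzero, because its product with $v$ is negative. Hence $1/2\le|s^2|=O(L)$ and $\ell_2=O(\delta)$. Since $R$ is of order $2^m\delta$, we have $\xi_3\le-R/2$, and (19) gives $h_3\ge c\delta$.

Next, $g^1z^2=0$ and $g^1s^2=g^2s^2/\beta_2$ give $g^1z^3=-f_2/(2\beta_2)\ge-f_2$. By (23), $g^2z^3>0$. Since $q^1x^3$ and $q^2x^3$ are at most $h_3$, these inequalities yield $M|y^3|\le h_3+f_2=O(h_3)$.

Put $\hat a_k=-vs^k/|s^k|$. Then $\hat a_2\ge\nu/(2|s^2|)$, and therefore

$$h_3\le h_2+L\ell_2=O(L\delta/|s^2|)=O(LR\hat a_2). \tag{24}$$

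Let $\phi_k$ be the angle between $s^k$ and the positive $y$-axis. The vector $s^2$ is orthogonal to $g^1/|g^1|-g^2/|g^2|=(0,2)+O(\eta)$, so $\phi_2=\pi/2+O(\eta)$. While $\phi_{k-1}$ is bounded away from 0 and $\pi$, the length $|s^k|$ is of order $M$. In that case $h_{k+1}=h_k+O(\eta f_k)$, and bisection and (23) give

$$\phi_k=\frac{\phi_{k-1}}2+\frac{\pi(1-e_k)}4+O(\eta),\qquad e_kMy^{k+1}=\frac{M|y^k|-h_k}2+O(\eta f_k).$$

Thus the ratio $M|y^k|/h_k$, which is bounded at $k=3$, follows the contraction $p\mapsto|p-1|/2$ up to $O(\eta)$. After a bounded number of iterations it stays below $2/3$, and then the signs $e_k$ alternate. Until then, each iteration at most halves the distance of $\phi_k$ from $\{0,\pi\}$, up to $O(\eta)$, so the estimates remain valid.

Under alternation, $\phi_k$ approaches the cycle $\pi/3,\ 2\pi/3$, and the ratio approaches $1/3$, both with error $O(\eta+2^{-k})$. The algebra in Lemma 3.1 now applies with $\tau=1/2+O(\eta)$. It gives (8), (9), and (13) with $r_*=\sqrt3$ from some $\kappa=O(\log(1/\eta))$ onward.

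Finally, $\hat a_k\ge\hat a_{k-1}|g^k|/|s^k|$. These factors are at least $1/2$ and equal $1+O(\eta+2^{-k})$ for $k\ge3$. Hence $a_\kappa\ge\hat a_\kappa\ge c\hat a_2$. Also $h_\kappa=O(h_3)$, and $|z^\kappa|\ge R/2$ because the path so far has length $O(\delta)$. So (24) gives (14).

(c) Extend $v$ by zeros. By Lemma 4.1, every subgradient that occurs satisfies $-\nu\le gv\le0$. It is also an integer vector of length at most $n$. We argue by induction on $k\le2^{m/3}$, so we may assume that the earlier subgradients are nonzero.

Let $d$ be a step of the first kind. By Carathéodory's theorem, it is a nonnegative combination of $J\le m/(4\log_2n)$ linearly independent subgradients. Their Gram determinant is a positive integer. By Hadamard's inequality, each of them is at distance at least $n^{1-J}$ from the span of the others. The coefficients therefore sum to at most $n^J|d|$, and $-vd\le2^{m/4}\nu|d|$.

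For steps of the second kind, (3) gives $\beta_j|s^{j-1}|\le|s^j|$ and $|s^j|\ge1/2$. Hence $-vs^j/|s^j|$ increases by at most $2\nu$ per iteration.

In both cases $-vd\le2^{m/3+1}\nu|d|$, and $|d|\le2^{m/4+2}R$. Summing over the steps,

$$v\pi^k=O(2^{11m/12}\nu R)\le R/2 .$$

So $\xi_k\le-R/2$, and (19) and (22) give $f(\pi^k)\ge c\delta$. ■

COROLLARY 4.1: On these instances, started from zero, the methods in (a) and (b) find $\pi$ with $\lceil W(\pi)\rceil=W^*$ in $O(n^{3/4})$ iterations. Each of the following needs $2^{\Omega(n^{1/6})}$ iterations to do so:

- the standard method with any $\lambda_k\in(0,2]$;
- the modified method with any $\lambda_k\in(0,1]$ and $\gamma_k\le1/2$;
- projection onto the intersection of at most $m/(4\log_2n)$ half-spaces $f_j+g^j(\pi-\pi^j)\le0$, as in [5,12], however they are selected from the earlier iterations.

PROOF: The stated goal is $f(\pi)<1$. None of the listed methods increases the distance to an optimal solution, so $|\pi^k|\le2\rho_0$. Their steps are of the kinds in Theorem 4.1(c). ■

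## 5. CONCLUSIONS

The one-step advantage established by Kim and Ahn has an exponential counterpart over whole runs on the traveling salesman dual. On our instances, the change from exponential to polynomial behavior occurs exactly at $\gamma=1/2$. Moreover, one aggregated direction succeeds where projection onto a growing number of stored subgradient inequalities fails. In our proof the gain is driven by the alternating components, which the modification was meant to suppress.

The instances are specially constructed, and the result says nothing about typical ones. It also leaves open the constant values $\gamma\ge1$, including the value 1.5 recommended in [2]. For those values $F'(r_*)=(2-3\gamma)/\gamma\le-1$, so the contraction used in Lemma 3.2 is no longer available.
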